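# A Short Sensitivity Analysis for Differentially Private Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Hospitals that publish treatment effect estimates must protect the patients behind them. For observational data, Koga, Chaudhuri and Page do this by adding noise to a matching estimator, and their main theorem bounds the local and smooth sensitivity of that estimator. Its proof tracks individual match counts through several case analyses. We give a shorter proof, based on the observation that the observed and imputed outcomes in a stratum form initial segments of two periodic sequences. Deleting a record amounts to striking it out of every period, so its effect is described by one identity. This proves the whole theorem and lowers the constant in both bounds from 4 to 2. The new constant is optimal for the local bound.

## 1 Introduction

A statistic computed from medical records can reveal information about individual patients. Differential privacy (DP) [4] limits this risk with noise whose scale reflects how much one record can move the statistic. The guarantee is only as reliable as the bound on that movement, so it is useful for the bound to have a proof that is easy to check.

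We consider the matching estimator of the average treatment effect (ATE). It fills in each patient's missing outcome from a patient with the same covariates and the opposite treatment. Koga, Chaudhuri and Page [5] assign these matches cyclically. Their Theorem 1 bounds the local and smooth sensitivity of the resulting estimator in terms of the numbers of treated and control patients at each covariate value.

A proof has to overcome two difficulties. First, the matches are unstable: deleting one patient near the front of a list can change the partner of almost everyone with the same covariates. Second, replacing a record can change its treatment and covariates as well as its outcome, so two groups may change size at once.

We handle the first difficulty by writing the estimator in terms of partial sums of periodic sequences. Removing an entry from each period leaves another periodic sequence, and all the reassignments are accounted for at once. We handle the second by deleting the replaced record from both neighboring datasets. The two deletions give the same dataset, so one deletion bound covers every kind of replacement.

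The resulting proof consists of Lemma 1 and the short deduction in Appendix A. It uses no outside results.

### 1.1 Related Work

The closest work is [5], to which the estimator and the theorem are due. We know of no earlier proof other than the one given there. That proof weights each outcome by the number of times it is used, a representation familiar from Abadie and Imbens [1]. It bounds the effects of addition and removal separately, maximizes the removal bound over all one-record extensions of the dataset, and merges the resulting cases. We retain its ideas of working with the unnormalized sum and splitting a replacement into two steps. Its observation that a new record gains exactly as many matches as the others in its group lose is the counting counterpart of our deletion identity.

Smooth sensitivity is due to Nissim, Raskhodnikova and Smith [6]. So is the method, used both in [5] and here, of bounding it through the local sensitivity at each distance $k$.

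Another line of work concerns private imputation [2, 3], where sensitivity is controlled through the number of imputed values that can change. That number is too large for our purpose, since it can be comparable to the size of a stratum. More recent private ATE estimators limit the number of matches per individual [8] or use propensity score blocking [7]. These works analyze different estimators.

## 2 Preliminaries & Problem Setting

### 2.1 Local & Smooth Sensitivity

A dataset is a sequence of records. For datasets $D,E$ of the same size $N\ge 1$, let $d(D,E)$ be the number of positions at which they differ.

**Definition 1 (Local and smooth sensitivity [6]).** For a real-valued function $g$ on datasets of size $N$ and for $\beta>0$,
$$
\mathrm{LS}_g(D)=\max_{D':\,d(D,D')=1}|g(D)-g(D')|,
\qquad
S^*_{g,\beta}(D)=\max_{E}\,e^{-\beta d(D,E)}\,\mathrm{LS}_g(E).
$$

### 2.2 Average Treatment Effect and Matching Estimator

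Record $i$ consists of a treatment indicator $W_i\in\{0,1\}$, an observed outcome $Y_i\in[0,B]$, and a covariate $X_i$ in a finite set $\mathcal X$. The records with covariate $x$ form a *stratum*. It has two *arms*,
$$
T_x=\{i:W_i=1,\ X_i=x\},\qquad C_x=\{i:W_i=0,\ X_i=x\}.
$$
Each arm is listed in dataset order, with positions numbered from $0$.

The estimator of [5, Algorithm 1] gives each record a treated outcome $\hat Y_i(1)$ and a control outcome $\hat Y_i(0)$. It sets $\hat Y_i(W_i)=Y_i$ and imputes the other value as follows.

- If both arms are nonempty, $T_x[j]$ takes the observed outcome of $C_x[j \bmod |C_x|]$, and $C_x[j]$ takes that of $T_x[j\bmod |T_x|]$.
- If one arm is empty, each record of the stratum takes its own outcome, so that $\hat Y_i(1)=\hat Y_i(0)$.

The ATE estimate is
$$
\hat\tau(D)=\frac{f(D)}{N},\qquad\text{where}\quad f(D)=\sum_i\bigl(\hat Y_i(1)-\hat Y_i(0)\bigr).
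$$
We also use $f$ on datasets of size $N-1$. A stratum with an empty arm contributes zero to $f$.

### 2.3 Problem Setting

We want sensitivity bounds for $\hat\tau$ that depend only on the arm sizes. A neighboring dataset may change all three fields of one record, at any position. No distributional assumption is needed.

**Notation.** For the dataset $D$, write $M_x=\max(|T_x|,|C_x|)$ and $m_x=\min(|T_x|,|C_x|)$. Following [5], for integers $k\ge0$ let
$$
R_x^{(k)}(D)=
\begin{cases}
M_x+k & \text{if } m_x\le k,\\[4pt]
\left\lceil \dfrac{M_x+k+1}{m_x-k}\right\rceil & \text{if } m_x>k.
\end{cases}
$$

## 3 Method

We first determine the effect of deleting one record, and then state the sensitivity bounds that follow from it.

### 3.1 Matching Estimator as a Periodic Sum

For a nonempty list $a$, let $P_n(a)$ be the sum of the first $n$ terms of the periodic sequence $aaa\cdots$.

Consider a stratum with $n$ records whose lists of treated outcomes $a$ and control outcomes $b$ are both nonempty. Write down the values $\hat Y_i(1)$, taking the treated records first and the controls second. The treated records give $a$, and the controls then cycle through $a$ from its beginning. These values therefore sum to $P_n(a)$. In the same way, the values $\hat Y_i(0)$ sum to $P_n(b)$. The contribution of the stratum to $f$ is thus
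$$
P_n(a)-P_n(b). \tag{1}
$$

**Lemma 1.** *Suppose a record belongs to an arm of size $t$, and the opposite arm of its stratum has size $c$. Deleting the record changes $f$ by at most $(1+\lceil c/t\rceil)B$ in absolute value.*

*Proof.* Only the record's own stratum is affected. If $c=0$, it contributes zero before and after the deletion. If $t=1$, its contribution is a sum of $1+c$ terms in $[-B,B]$ before the deletion and is zero afterwards. So assume $t\ge2$ and $c\ge1$, and put $n=t+c$.

By symmetry, assume the record is treated. Let $y$ be its outcome, and let $a'$ be the list $a$ without it. The record occupies $r$ of the first $n$ positions of $aaa\cdots$, where
$$
1\le r\le\lceil n/t\rceil=1+\lceil c/t\rceil .
$$
Striking out these positions leaves the first $n-r$ terms of $a'a'a'\cdots$. Hence $P_n(a)=ry+P_{n-r}(a')$. By (1), the contribution after the deletion is $P_{n-1}(a')-P_{n-1}(b)$, so the old contribution minus the new one equals
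$$
ry-\Bigl[\;\underbrace{P_{n-1}(a')-P_{n-r}(a')}_{\text{a sum of } r-1\text{ outcomes}}\;+\;\underbrace{P_n(b)-P_{n-1}(b)}_{\text{one outcome}}\;\Bigr].
$$
Both $ry$ and the bracket lie in $[0,rB]$, so they differ by at most $rB$. ∎

### 3.2 Sensitivity of the Matching Estimator

A replacement can incur the full cost in Lemma 1 twice. The following two-stratum variant of the example in [5, Proposition 1] shows this. We use it only to see that our constant is optimal.

**Proposition 1.** *Let $|\mathcal X|\ge2$ and $N=2q+1$ with $q\ge1$. There is a dataset $D$ with $\max_xR_x^{(0)}(D)=q+1$ and $\mathrm{LS}_{\hat\tau}(D)\ge 2(q+1)B/N$.*

*Proof.* Let one stratum hold a treated record with outcome $B$ and $q$ controls with outcome $0$. Let a second hold only $q$ controls with outcome $B$. Their values of $R_x^{(0)}$ are $q+1$ and $q$. Moving the treated record to the second stratum and setting its outcome to $0$ changes $f$ from $(q+1)B$ to $-(q+1)B$. ∎

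We now state the theorem of Koga, Chaudhuri and Page, with $2B$ in place of their $4B$.

**Theorem 1.** *For every dataset $D$ of size $N$ and every $\beta>0$,*
$$
\mathrm{LS}_{\hat\tau}(D)\le\frac{2B}{N}\Bigl(1+\max_{x:\,M_x>0}R_x^{(0)}(D)\Bigr) \tag{2}
$$
*and*
$$
S^*_{\hat\tau,\beta}(D)\le\max_{k=0,\dots,N}e^{-k\beta}\,\frac{2B}{N}\Bigl(1+\max_{x\in\mathcal X}R_x^{(k)}(D)\Bigr). \tag{3}
$$
*The right side of (3) can be evaluated in $\mathcal O(\min(|\mathcal X|,N))$ space and $\mathcal O(N\min(|\mathcal X|,N))$ time.*

Appendix A deduces the theorem from Lemma 1.

### 3.3 Discussion

The local bound in [5] is written out by cases. To compare it with (2), note that $R_x^{(0)}(D)=\max(|T_x|,|C_x|)$ when an arm is empty, and otherwise
$$
R_x^{(0)}(D)=\max\left(\left\lceil\frac{1+|C_x|}{|T_x|}\right\rceil,\left\lceil\frac{1+|T_x|}{|C_x|}\right\rceil\right).
$$
Thus the right side of (2) is exactly half of their local bound. Likewise, the right side of (3) is exactly half of the upper bound in their equation (1). They use the symbol $S^*_{\hat\tau,\beta}$ for that upper bound as well, and their complexity claim concerns its evaluation. Theorem 1 therefore implies all three assertions of [5, Theorem 1].

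The factor of two comes from the last line of the proof of Lemma 1. There the change is a difference of two nonnegative quantities, whereas [5] adds the absolute values of the corresponding terms. Letting $q\to\infty$ in Proposition 1 shows that no constant smaller than 2 works in (2).

## 4 Conclusion and Future Work

Viewing cyclic matching as a periodic sum reduces its sensitivity analysis to one deletion identity. The identity holds wherever the record sits in the dataset, and it halves the known bounds. Appendix B shows that the saving carries over to the noise scale.

The multi-site method of [5] also releases a variance estimate, whose sensitivity is analyzed separately there. That statistic depends on which outcomes are paired, so (1) does not apply to it. A comparably short analysis of it would be a natural next step.

## Appendix A. Proof of Theorem 1

*Proof.* Throughout, $M_x$ and $m_x$ refer to $D$. Let $D'$ differ from $D$ only at position $i$, and let $x$ be the covariate of record $i$ in $D'$. In passing from $D$ to $D'$, the arm that receives the new record does not shrink, and the opposite arm does not grow. Their sizes $t$ and $c$ in $D'$ therefore satisfy
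$$
t\ge\max(m_x,1),\qquad c\le M_x .
$$
The same inequalities hold for record $i$ of $D$ in its own stratum, by the definition of $m_x$ and $M_x$. Deleting record $i$ from $D$ and from $D'$ gives the same dataset, so two applications of Lemma 1 yield
$$
\mathrm{LS}_{\hat\tau}(D)\le\frac{2B}{N}\left(1+\max_{x}\left\lceil\frac{M_x}{\max(m_x,1)}\right\rceil\right). \tag{4}
$$

Now let $d(D,E)=k$, so that $0\le k\le N$. Every arm size in $E$ is within $k$ of its size in $D$. Applying (4) to $E$ gives
$$
\mathrm{LS}_{\hat\tau}(E)
\le\frac{2B}{N}\left(1+\max_{x}\left\lceil\frac{M_x+k}{\max(m_x-k,1)}\right\rceil\right)
\le\frac{2B}{N}\Bigl(1+\max_xR_x^{(k)}(D)\Bigr),
$$
where the second inequality is immediate from the definition of $R_x^{(k)}$. Taking $E=D$ proves (2), since empty strata have $R_x^{(0)}=0$. Multiplying by $e^{-k\beta}$ and maximizing over $E$ proves (3).

Finally, let $s=\min(|\mathcal X|,N)$. As in [5], tabulate the arm sizes of the at most $s$ occupied strata. If there are empty strata, represent them all by one entry $(0,0)$. The table takes $\mathcal O(s)$ space and can be built in $\mathcal O(Ns)$ time, even with linear search. A running maximum over the table and over $k=0,\dots,N$ evaluates the right side of (3) in $\mathcal O(Ns)$ further operations. ∎

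## Appendix B. Noise Calibration

This remark is not needed for Theorem 1. The mechanisms of [6] scale their noise to a *$\beta$-smooth upper bound*, meaning a function $U\ge\mathrm{LS}_{\hat\tau}$ with $U(D)\le e^\beta U(D')$ whenever $d(D,D')=1$. Our proof supplies one. Let
$$
\rho_k(D)=\max_x\left\lceil\frac{\min(M_x+k,N)}{\max(m_x-k,1)}\right\rceil,
\qquad
U(D)=\frac{2B}{N}\max_{k\ge0}e^{-k\beta}\bigl(1+\rho_k(D)\bigr).
$$
The term $k=0$ and (4) give $U\ge\mathrm{LS}_{\hat\tau}$. Arm sizes of neighboring datasets differ by at most one, so $\rho_k(D)\le\rho_{k+1}(D')$, and hence $U(D)\le e^\beta U(D')$.

Since $\rho_k=N$ for all $k\ge N$, the maximum defining $U$ is attained at some $k\le N$. Also $\rho_k(D)\le\max_xR_x^{(k)}(D)$. Thus $U$ is at most the right side of (3), which is half the scale used in [5], and it can be computed at the same cost.
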